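\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{d}{=}}

\title{Within-task hazards without proportional hazards:\\ three runs identify the link, the clock and the heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeating a task separates the way an agent's risk of failure changes during the task from the way tasks differ. The known argument assumes that tasks differ by a factor on a common hazard. We show that this assumption can be replaced by data. Let a task of length $t$ and latent ease $W$ be solved with probability $F(g(t)-W)$, where the link $F$, the clock $g$ and the law of $W$ are all unknown. The class contains proportional-hazards frailty models, accelerated failure times, and random-intercept logit and probit models. We prove that three pass/fail runs per task identify all three functions, and hence the whole population of task-level survival curves. One theorem covers tame distributions, a class that includes splines and the common parametric families, under a condition on one tail; it applies to each of the standard links. A second covers arbitrary Lipschitz densities that are positive at a finite endpoint. Three is the minimum: two runs cannot tell constant hazards from tasks that fail with certainty beyond a finite length. Without regularity conditions no finite number of runs is enough. If the clock is known, two runs identify a tame light-tailed link under arbitrary heterogeneity. Under proportional hazards, two runs determine the cumulative baseline to a relative error below $4.4\times10^{-6}$ for every frailty law, a nearly sharp constant. The main theorem also identifies ascending auctions with an unknown transformation of values from transaction prices at three numbers of bidders.
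\end{abstract}

\section{Introduction}\label{sec:intro}

AI agents succeed less often on tasks that take humans longer \citep{kwa}. \citet{ord} proposed to read this decline as a survival curve, which raises the question of how an agent's hazard changes as a task proceeds. One run per task cannot answer it, because differences between tasks also bend the curve. \citet{zhao} shows that repeated runs can. If task $i$ is solved with probability $\exp\{-Z_iH(t_i)\}$, then $r$ runs behave like one run with cumulative hazard $rZ_iH$. Comparing the probabilities that one, two and three runs all succeed then determines $H$ up to scale.

That argument uses a property peculiar to proportional hazards: a power of one task's survival curve is again a curve of the same family. It fails if hard tasks are stretched versions of easy ones, or if difficulty shifts the log odds, as in item-response analyses of the same benchmarks \citep{nguyen}. These models give different within-task hazards, so the choice between them is part of the question. We ask whether a fixed number of pass/fail runs can make that choice. The natural class containing all of them has three unknown functions, and $n$ runs supply $n$ curves. The best one could hope for is therefore $n=3$, and we prove that it is attained.

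\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Three runs identify the link, the clock and the heterogeneity} (Section~\ref{sec:three}). Theorem~\ref{thm:main} proves this for tame distributions under a condition on one tail, however many parameters they have. Theorem~\ref{thm:edge} proves it in an ordinary smoothness class. Neither restricts the clock beyond continuity and monotonicity, so neither assumes a form for the single-run curve.
\item \emph{Two runs do not, and some regularity is necessary} (Propositions~\ref{prop:two} and~\ref{prop:never}). Both counterexamples are explicit.
\item \emph{Knowing the clock, or assuming proportional hazards, saves a run} (Section~\ref{sec:fewer}). The first is exact. The second holds up to a universal error whose size we determine to within a quarter of one percent. Both allow any law of heterogeneity.
\item \emph{The result is not specific to agents} (Section~\ref{sec:auction}). It applies to any random-intercept binary model with a continuous cluster-level covariate, and to ascending auctions in which only the price and the number of bidders are recorded.
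\end{enumerate}

\paragraph{Related work.} The closest result is the three-run identification of $H$ in \citet{zhao}, a frailty version of a fact about Archimedean copulas \citep{jaworski}. There the link is known. \citet{liu} describes how little a single spell identifies. With covariates, single spells identify mixed proportional hazards \citep{elbers}. In the transformation model of \citet{ridder} they identify the law of the total error, but not its split into variation within and between units. Multiple spells identify the split when the durations themselves are observed \citep{kotlarski,honore,evdokimov}, as do three continuous measurements in much more general models \citep{hu}. Those results use a joint distribution. Three pass/fail runs at a common length reveal only a count in $\{0,1,2,3\}$. Nonparametric item-response curves are identified as the number of items tends to infinity \citep{douglas}. In auctions, \citet{hqt} use variation in the number of bidders to identify the separable model, which corresponds to a known clock, under support and analyticity conditions. We know of no earlier result that identifies all three functions from a bounded number of such outcomes.

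Several ideas are borrowed. Playing equal moments against a bound on crossings is classical \citep{vanzwet,karlin}. Here the number of crossings can be arbitrarily large, and the work is to show that all but two can be neglected. The exchange of two error laws in Theorem~\ref{thm:clock} follows \citet{cho}. Periodic ambiguities in duration models are treated by \citet{abbring} and \citet{zhao}. Our bound on them uses the calculation behind Benford's law for exponential variables \citep{engel}.

\section{Setup, and what two runs per task cannot identify}\label{sec:setup}

\begin{definition}[Transformation model]\label{def:model}
A \emph{model} is a triple $(Y,W,g)$. The variables $Y$ and $W$ are independent, with survival functions $F$ and $G$. Their densities are continuous and positive on open intervals $I=(y_*,y^*)$ and $J=(w_*,w^*)$, possibly unbounded, and vanish elsewhere. The \emph{clock} $g:(0,\infty)\to\R$ is continuous and strictly increasing, and its range contains $I+J$. A task with ease $W=w$ has survival curve
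\[
P(t\mid w)=\Pr\{Y+w>g(t)\}=F(g(t)-w).
\]
We call $F$ the \emph{link} and the law of $W$ the \emph{heterogeneity}.
\end{definition}

Proportional hazards is the case $F(y)=\exp(-e^y)$, $g=\log H$, $W=-\log Z$. Accelerated failure times have $g(t)=\log t$ and any $F$. Logistic and normal $Y$ give the random-intercept logit and probit models.

\begin{assumption}[Sampling]\label{ass:sampling}
A task's ease is independent of its length. Given ease $w$ and length $t$, its runs succeed independently, each with probability $P(t\mid w)$. Task lengths have support $(0,\infty)$.
\end{assumption}

Given the distribution of lengths, the law of the data from $n$ runs per task is equivalent to the pass$^r$ curves
\[
m_r(t)=\E F(g(t)-W)^r,\qquad r=1,\dots,n.
\]
Tildes mark a second model. Two models are \emph{equivalent} if there are constants $\kappa>0$, $d_1$ and $d_2$ with
\[
\tilde Y\eqd\kappa Y+d_1,\qquad \tilde W\eqd\kappa W+d_2,\qquad \tilde g=\kappa g+d_1+d_2\ \text{ on }\{0<m_1<1\}.
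\]
Equivalent models give the random curve $P(\cdot\mid W)$ the same law. Identification up to equivalence thus gives the hazard at every time and every quantile of difficulty. As in \citet{zhao}, this is a hazard \emph{within} a task if a short task behaves like the beginning of a long one. We return to that prefix assumption in Section~\ref{sec:discussion}.

\paragraph{Tame functions.} A function on an interval is \emph{tame} if it is definable in the Pfaffian closure of the real field with restricted analytic functions. This structure is o-minimal \citep{speissegger}, and we need only two standard consequences (\citealp{speissegger}; \citealp[Chapter~3]{dries}).
\begin{itemize}
\item[(T1)] Polynomials, $\exp$, $\log$ and functions analytic on a compact interval are tame. Tameness is preserved by arithmetic, composition, inversion, differentiation, taking an antiderivative of a continuous function, and joining finitely many pieces.
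\item[(T2)] The domain of a tame function splits into finitely many points and open intervals, on each of which the function is continuous and either constant or strictly monotone.
\end{itemize}
A model is tame if $F$ and $G$ are; the clock need not be. By (T1), the normal, logistic, Weibull, gamma, beta and inverse Gaussian laws are tame, as are their logarithms where defined, their finite mixtures, and spline and log-spline densities. Tameness excludes infinite oscillation. It puts no bound on the number of modes, knots or parameters.

\begin{definition}[Tails]\label{def:tails}
A variable with survival function $G$ is \emph{light} at the upper end if it is bounded above, or if $G(w+\eps)/G(w)\to0$ as $w\to\infty$ for every $\eps>0$. The variable $Y$ is \emph{regular} at the upper end if $F(y)=\Phi(e^{-\kappa y})$ for some $\kappa>0$, where $\Phi$ agrees near $0$ with a convergent power series, $\Phi(0)=0$, and every coefficient of $\Phi^3$ of order at least three is non-zero. At the lower end, the same terms refer to the negated variable.
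\end{definition}

A light tail decays faster than every exponential. The reflected model $(-Y,-W,-g(1/t))$ has survival curves $1-P(1/t\mid w)$, so its first $n$ moment curves are determined by $m_1,\dots,m_n$. It is therefore enough to prove each result at one end.

\begin{proposition}[Two runs are not enough]\label{prop:two}
There are two tame models, with $Y$, $W$, $\tilde Y$ and $\tilde W$ all light at the upper end, that have the same $m_1$ and $m_2$. In the first, every task has a constant hazard. In the second, every task's survival curve reaches zero at a finite length.
\end{proposition}

The construction is in Appendix~\ref{app:proofs}.

\section{Three runs identify the link, the clock and the heterogeneity}\label{sec:three}

\begin{theorem}[Three runs, tame models]\label{thm:main}
Let two tame models have the same $m_1$, $m_2$ and $m_3$. They are equivalent if, at one of the two ends, either
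\begin{enumerate}
\item $Y$ and $W$ are light; or
\item $Y$ is regular, and $W$ and $\tilde W$ are light.
\end{enumerate}
\end{theorem}

In part 1 the rival model is any tame model. In part 2 its link is any tame link.

\begin{corollary}[The standard links]\label{cor:standard}
Let the link be logit, probit, log-log or complementary log-log, let $W$ be tame and light at one end, and let the clock be arbitrary. Three runs identify the model among all tame models whose heterogeneity is light at that end. This covers logit and probit models with normal random effects, and proportional hazards with gamma, log-normal or inverse Gaussian frailty or any finite mixture of these.
\end{corollary}

\begin{proof}
The normal law is light at both ends. The logistic law is regular at both, with $\Phi(s)=s/(1+s)$. The two extreme-value laws are light at one end and regular at the other, with $\Phi(s)=1-e^{-s}$. For both choices of $\Phi$, the series $-\Phi(-s)$ has positive coefficients from order one, so its cube has positive coefficients from order three. For the listed frailties, $\log Z$ is light at the upper end.
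\end{proof}

At a finite endpoint, ordinary smoothness can replace tameness. Say that a variable has an \emph{edge} at one end if that endpoint is finite, and its density is Lipschitz on bounded parts of its support with a positive limit at the endpoint.

\begin{theorem}[Three runs, Lipschitz densities]\label{thm:edge}
Let $Y$, $W$, $\tilde Y$ and $\tilde W$ have edges at the same end. If the two models have the same $m_1$, $m_2$ and $m_3$, they are equivalent.
\end{theorem}

Theorem~\ref{thm:edge} is proved in Appendix~\ref{app:proofs}, by reduction to a singular Volterra system. The rest of this section proves Theorem~\ref{thm:main}, working at the upper end.

The plan is as follows. Match the two models quantile by quantile. In the $(y,w)$-plane, success at a given length is then the region above a line for one model and above a curve for the other. Three equal moments force the line and the curve to coincide or to cross at least three times. Where $y$ and $w$ are both large, tameness allows at most two crossings. Light tails make the remaining crossings too small to matter.

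\subsection{Counting crossings}\label{sec:crossings}

Fix two tame models with the same $m_1,m_2,m_3$, and put
\[
a=\tilde F^{-1}\circ F:I\to\tilde I,\qquad c=\tilde G^{-1}\circ G:J\to\tilde J,\qquad b=\tilde g\circ g^{-1}:I+J\to\tilde I+\tilde J.
\]
The maps $a$ and $c$ are tame and have continuous positive derivatives. The map $b$ is an increasing homeomorphism, because $g^{-1}(I+J)=\{0<m_1<1\}=\tilde g^{-1}(\tilde I+\tilde J)$. Write $x^*=y^*+w^*$. For $x\in I+J$ and $y\in I$, define
\[
v_x(y)=G(x-y),\qquad \tilde v_x(y)=\tilde G(b(x)-a(y)),\qquad \Delta_x=\tilde v_x-v_x.
\]
Both $v_x$ and $\tilde v_x$ are continuous and non-decreasing. At length $t=g^{-1}(x)$, they are the probabilities in the two models that a task's success probability exceeds $u=F(y)$. Since $\E p^r=\int_0^1ru^{r-1}\Pr(p>u)\,du$,
\begin{equation}\label{eq:orth}
\int_I q(F(y))\,\Delta_x(y)\,P_Y(dy)=0\qquad\text{for every polynomial $q$ of degree at most two,}
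\end{equation}
where $P_Y$ is the law of $Y$. When $x-y\in J$ we have $v_x(y)=\tilde G(c(x-y))$, so $\Delta_x(y)$ has the sign of
\[
D_x(y)=a(y)+c(x-y)-b(x).
\]
By (T2), the one-sided limits $a'(y^*)$ and $c'(w^*)$ exist in $[0,\infty]$.

\begin{lemma}[At most two crossings far out]\label{lem:shape}
There are $y_0$ and $w_0$ with the following properties.
\begin{enumerate}
\item If $a$ is affine, $y_0=y_*$. Otherwise $y_0\in I$ and $a'$ is not constant on $(y_0,y^*)$. The same holds for $c$ and $w_0$.
\item For every $x\in(y_0+w_0,x^*)$, the function $D_x$ is convex, concave or monotone on the non-empty interval $K_x=\{y:y_0<y<y^*,\ w_0<x-y<w^*\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a$ is not affine, apply (T2) to $a'$ and take $y_0$ inside the last piece on which $a'$ is strictly monotone. By continuity, $a'$ is monotone and non-constant on $(y_0,y^*)$. Raising $y_0$ within that piece preserves this and makes $a'(y_0)$ tend to $a'(y^*)$. Choose $w_0$ in the same way.

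If $a'$ and $c'$ are monotone in the same direction on these ranges, a constant counting as either, then $D_x$ is convex or concave. Otherwise both are non-constant. Suppose that $a'$ rises and $c'$ falls; the other case is symmetric. If $a'(y^*)\le c'(w^*)$, then $D_x'(y)=a'(y)-c'(x-y)\le0$ on $K_x$. If $a'(y^*)>c'(w^*)$, raise $y_0$ and $w_0$ until $a'(y_0)>c'(w_0)$, and then $D_x'>0$ on $K_x$.
\end{proof}

So at most two points split $K_x$ into intervals on which $D_x$ is alternately non-negative and non-positive. Let $q_x$ be a non-zero polynomial of degree at most two whose zeros are exactly the images of those points under $F$, with its sign chosen so that $q_x(F(y))\Delta_x(y)\ge0$ on $K_x$. Define
\[
M_x=\int_{K_x}|q_x(F(y))\Delta_x(y)|\,P_Y(dy),\qquad
L_x=G(x-y_0)\int_0^1|q_x|,\qquad
R_x=\int_0^{F(x-w_0)}|q_x|,
\]
except that $L_x=0$ if $a$ is affine and $R_x=0$ if $c$ is affine. In the non-affine cases,
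\begin{equation}\label{eq:vanish}
L_x=0\ \text{ for }x\ge y_0+w^*,\qquad R_x=0\ \text{ for }x\ge y^*+w_0.
\end{equation}
The next bound involves only the tails of the first model. This is why part 1 of the theorem asks nothing of the rival's tails.

\begin{lemma}[Crossing inequality]\label{lem:ineq}
$M_x\le L_x+R_x$ for every $x\in(y_0+w_0,x^*)$.
\end{lemma}

\begin{proof}
Write $K_x=(l,l')$ and $Q=q_x\circ F$, and drop the subscript $x$ from $v$, $\tilde v$ and $\Delta$. Suppose $l\in I$. On $I\cap(-\infty,l]$ the function $Q$ has a constant non-zero sign. If it is positive, use $\Delta(y)\ge-v(y)\ge-v(l)$. If it is negative, then $\Delta(l)\le0$ by continuity, so $\Delta(y)\le\tilde v(y)\le\tilde v(l)\le v(l)$. In both cases $Q\Delta\ge-|Q|v(l)$. Now either $l=x-w^*$, in which case $v(l)=0$, or $l=y_0\in I$, in which case $a$ is not affine. So the part of \eqref{eq:orth} to the left of $K_x$, with $q=q_x$, is at least $-L_x$.

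If $l'\in I$, then $l'=x-w_0$. The same argument applied to $1-v$ and $1-\tilde v$ gives $Q\Delta\ge-|Q|\{1-G(w_0)\}$ for $y\ge l'$. The factor $1-G(w_0)$ is at most one, and is zero if $c$ is affine. So the part to the right of $K_x$ is at least $-R_x$. The part over $K_x$ is $M_x$, and the three parts sum to zero.
\end{proof}

\subsection{Light tails}\label{sec:light}

\begin{lemma}[The other crossings are negligible]\label{lem:tails}
As $x\to\infty$:
\begin{enumerate}
\item if $a$ is not affine, $w^*=\infty$ and $W$ is light, then eventually $M_x>0$, and $L_x=o(M_x)$;
\item if $c$ is not affine, $y^*=\infty$ and $Y$ is light, then eventually $M_x>0$, and $R_x=o(M_x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose a closed square $B_x$ of fixed half-side $h$, centred on the line $y+w=x$. In case 1, pick $\bar y\in(y_0,y^*)$ with $a'(\bar y)\ne c'(w^*)$, use the centre $(\bar y,x-\bar y)$, and require $[\bar y-h,\bar y+h]\subset(y_0,y^*)$. In case 2, pick $\bar w\in(w_0,w^*)$ with $c'(\bar w)\ne a'(y^*)$, use the centre $(x-\bar w,\bar w)$, and require $[\bar w-h,\bar w+h]\subset(w_0,w^*)$. For suitably small $h,\eta>0$ and all large $x$, the square lies in $I\times J$, its $y$-projection lies in $K_x$, and one of the ratios $a'(y)/c'(w)$ and $c'(w)/a'(y)$ is at least $1+\eta$ throughout it.

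Put $\Psi(y,w)=a(y)+c(w)-b(x)$. Let $\Sigma_x$ be the symmetric difference of $\{y+w>x\}$ and $\{\Psi>0\}$. Suppose that $a'/c'\ge1+\eta$ on $B_x$; otherwise exchange the coordinates in this paragraph. In coordinates $(\xi,\zeta)$ relative to the centre, consider the cone
\[
\mathcal C=\{\xi>0,\ -(1+\eta)\xi<\zeta<-\xi\}.
\]
Along its rays $y+w$ decreases, while $\Psi$ increases within $B_x$ because $a'\xi+c'\zeta\ge c'\{(1+\eta)\xi+\zeta\}>0$. Along the rays of $-\mathcal C$ the reverse holds. Hence $\Sigma_x$ contains $\mathcal C\cap B_x$ if $\Psi\ge0$ at the centre, and $(-\mathcal C)\cap B_x$ otherwise.

In either event $\Sigma_x\cap B_x$ contains a square $(y_1,y_1+\eps)\times(w_1,w_1+\eps)$ whose side $\eps>0$ does not depend on $x$. The sections at $y$ of the two success regions are nested, so $|\Delta_x(y)|$ is the $W$-probability of the section of $\Sigma_x$. Therefore
\begin{equation}\label{eq:square}
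M_x\ge\{G(w_1)-G(w_1+\eps)\}\int_{F(y_1+\eps)}^{F(y_1)}|q_x|>0.
\end{equation}
We also use the equivalence of norms on polynomials of bounded degree: for intervals $U'\subset U$ with $|U'|\ge\theta|U|$,
\begin{equation}\label{eq:poly}
|U|\sup_U|q|\le C_\theta\int_{U'}|q|.
\end{equation}

In case 1, $[y_1,y_1+\eps]$ stays in a compact subset of $I$. By \eqref{eq:poly}, the integral in \eqref{eq:square} is at least a fixed multiple of $\int_0^1|q_x|$. Moreover $w_1\to\infty$ and $w_1+\eps<x-y_0$. Lightness gives $G(x-y_0)\le G(w_1+\eps)=o\{G(w_1)-G(w_1+\eps)\}$, so $L_x=o(M_x)$.

In case 2, the first factor in \eqref{eq:square} is bounded away from zero. Moreover $y_1\to\infty$ and $y_1+\eps<x-w_0$. Put $\bar u=F(y_1)$ and $\delta=F(y_1+\eps)/\bar u$, so that $\delta\to0$. Then $R_x\le\delta\bar u\sup_{[0,\bar u]}|q_x|$. By \eqref{eq:poly} with $U=[0,\bar u]$ and $U'=[\bar u/2,\bar u]$, this is $O(\delta M_x)$.
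\end{proof}

\begin{proposition}[Rigidity]\label{prop:rigid}
The two models are equivalent if $W$ is light and $c$ is affine. They are also equivalent if $Y$ and $W$ are both light.
\end{proposition}

\begin{proof}
If $L_x=R_x=0$, Lemma~\ref{lem:ineq} gives $M_x=0$, and so
\begin{equation}\label{eq:flat}
D_x(y)=0\quad\text{and}\quad a'(y)=c'(x-y)\qquad(y\in K_x).
\end{equation}
If $a$ and $c$ are both affine, \eqref{eq:flat} holds for every $x\in I+J$. Their slopes then agree and $b(y+w)=a(y)+c(w)$, which is equivalence. It remains to show that they are affine.

Finite endpoints are handled by two observations:
\begin{align}
&\text{if $a$ is not affine and $w^*<\infty$, then $R_x\ne0$ for some $x\in(y_0+w^*,x^*)$;}\label{eq:finA}\\
&\text{if $c$ is not affine and $y^*<\infty$, then $L_x\ne0$ for some $x\in(y^*+w_0,x^*)$.}\label{eq:finC}
\end{align}
If \eqref{eq:finA} failed, then by \eqref{eq:vanish} we would have \eqref{eq:flat} for all those $x$. For any $y\in(y_0,y^*)$, taking $x=y+w$ and letting $w\uparrow w^*$ would give $a'(y)=c'(w^*)$. This contradicts Lemma~\ref{lem:shape}(1). The proof of \eqref{eq:finC} is symmetric.

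Let $W$ be light and $c$ affine, so that $R_x\equiv0$. A non-affine $a$ would contradict \eqref{eq:finA} if $w^*<\infty$, and Lemmas~\ref{lem:ineq} and~\ref{lem:tails}(1) if $w^*=\infty$. This proves the first claim. In the same way, if $Y$ is light and $a$ is affine, then $c$ is affine.

Finally, let $Y$ and $W$ be light, and suppose that neither map is affine. If $x^*<\infty$, then \eqref{eq:vanish} and \eqref{eq:finA} give $y_0+w^*<y^*+w_0$, while \eqref{eq:vanish} and \eqref{eq:finC} give the opposite inequality. If $x^*=\infty$, at least one part of Lemma~\ref{lem:tails} applies, so $M_x>0$ for large $x$. Each of $L_x$ and $R_x$ is either $o(M_x)$ by that lemma or eventually zero by \eqref{eq:vanish}. This contradicts Lemma~\ref{lem:ineq}.
\end{proof}

The second claim is part 1 of Theorem~\ref{thm:main}.

\subsection{Links with an exponential tail}\label{sec:regular}

When the link has an exponential tail, $R_x$ is no longer negligible: even at extreme lengths, a fixed share of successes comes from tasks of ordinary difficulty. We turn this to our advantage and recover the heterogeneity from its moments.

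\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Rescale so that $F(y)=\Phi(e^{-y})$ for all real $y$, and write $\Phi(s)^r=\sum_j\phi_{r,j}s^j$ near zero. Regularity says that $\phi_{3,j}\ne0$ for $j\ge3$; in particular $\phi_{1,1}>0$. By lightness, $\mu_j=\E e^{jW}$ and $\tilde\mu_j=\E e^{j\tilde W}$ are finite for all $j\ge1$. Put $s=e^{-x}$, and evaluate $m_r$ at $g^{-1}(x)$. Since $\Phi$ is bounded, the Taylor remainder of $\Phi(z)^r$ after order $j$ is at most $C_jz^{j+1}$ in absolute value for all $z\ge0$. Hence
\begin{equation}\label{eq:expand}
m_r=\E\Phi(se^W)^r=\sum_{i\le j}\phi_{r,i}\mu_is^i+O(s^{j+1}).
\end{equation}

\emph{Step 1: normalisation.} The ratio $\E e^{2\kappa\tilde W}/(\E e^{\kappa\tilde W})^2$ is continuous in $\kappa>0$ and tends to one as $\kappa\downarrow0$. For each $w\in\tilde J$ we have $\E[e^{\kappa\tilde W};\tilde W>w]\sim\E e^{\kappa\tilde W}$ as $\kappa\to\infty$. By the Cauchy--Schwarz inequality, the lower limit of the ratio is therefore at least $1/\tilde G(w)$, which can be made arbitrarily large. Since $\mu_2>\mu_1^2$, we may replace the second model by an equivalent one with $\tilde\mu_1=\mu_1$ and $\tilde\mu_2=\mu_2$.

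\emph{Step 2: $b$ grows at least linearly.} Put $\tilde p=\tilde F(b(x)-\tilde W)$. Its first two moments are $m_1\asymp s$ and $m_2\asymp s^2$. By the Paley--Zygmund inequality, $\Pr(\tilde p>m_1/2)\ge\eta$ for some $\eta>0$ and all large $x$. Fix $w_1<w_2$ in $\tilde J$ with $\tilde G(w_1)<\eta$. As $\tilde p$ is non-decreasing in $\tilde W$,
\begin{equation}\label{eq:pz}
\tilde F(b(x)-w_1)>m_1/2,\qquad \tilde G(w_2)\,\tilde F(b(x)-w_2)\le m_1.
\end{equation}
Now $b(x)$ increases continuously to $\tilde y^*+\tilde w^*$, and $w_1<\tilde w^*$. So the first inequality forces $\tilde y^*=\infty$. The two together give $\tilde F(y+w_2-w_1)\ge\frac12\tilde G(w_2)\tilde F(y)$ for all large $y$. Iterating, there is $K>0$ with $\tilde F(y)\ge e^{-Ky}$ for large $y$. The second inequality in \eqref{eq:pz} then gives $b(x)\ge x/(2K)$ for large $x$.

\emph{Step 3: all the moments agree.} Suppose that $j\ge3$ is the first index with $\mu_j\ne\tilde\mu_j$. Consider the hybrid $p^\circ=F(x-\tilde W)$, which uses the first link and the second heterogeneity. For $u=F(y)$, put
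\[
\Delta^\circ(u)=\Pr(\tilde p>u)-\Pr(p^\circ>u)=\tilde G(b(x)-a(y))-\tilde G(x-y).
\]
Applying \eqref{eq:expand} to $W$ and to $\tilde W$ gives
\[
\int_0^1u^{r-1}\Delta^\circ(u)\,du=\lambda_rs^j+O(s^{j+1}),\qquad \lambda_r=\phi_{r,j}(\mu_j-\tilde\mu_j)/r,\qquad r=1,2,3.
\]
Fix $\delta\in(0,1)$. For $u\ge\delta$ we have $|\Delta^\circ(u)|\le\tilde G(b(x)-\tilde F^{-1}(\delta))+\tilde G(x-F^{-1}(\delta))$. By Step 2 and the lightness of $\tilde W$, this is $o(s^j)$. Hence
\[
e_r:=\int_0^\delta u^{r-1}\Delta^\circ(u)\,du=\{\lambda_r+o(1)\}s^j.
\]
By (T2), for all small $\delta$ the function $a(y)-y$ is monotone on $(F^{-1}(\delta),\infty)$. The sign of $\Delta^\circ$ weakly follows that of $a(y)-y-b(x)+x$. So for each $x$ there is $u_0\in[0,\delta]$ such that $(u-u_0)\Delta^\circ(u)$ does not change sign on $(0,\delta)$. It follows that
\[
|e_3-u_0e_2|\le\delta|e_2-u_0e_1|,\qquad\text{and so}\qquad |e_3|\le2\delta|e_2|+\delta^2|e_1|.
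\]
Divide by $s^j$, let $x\to\infty$, and then let $\delta\downarrow0$. This gives $\lambda_3=0$, which contradicts $\phi_{3,j}\ne0$.

\emph{Step 4: conclusion.} By Step 3, the continuous function $G(\log z)-\tilde G(\log z)$ is orthogonal on $(0,\infty)$ to every polynomial. It is tame, so it changes sign finitely often. Testing it against a polynomial with the same sign changes shows that it vanishes. Thus $c$ is the identity, and the first claim of Proposition~\ref{prop:rigid} applies.
\end{proof}

\section{When two runs are enough, and when no number is}\label{sec:fewer}

Table~\ref{tab:runs} places the results of this section beside the main theorems.

\begin{table}[ht]
\centering\small
\caption{What a given number of pass/fail runs per task identifies.}\label{tab:runs}
\begin{tabularx}{\linewidth}{@{}XlXl@{}}
\toprule
What is assumed & Runs & What is identified & Result\\
\midrule
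Tameness and a tail condition, or edges & 3 & Link, clock and heterogeneity & Theorems~\ref{thm:main}, \ref{thm:edge}\\
Tameness and light tails & 2 & Not even whether hazards are constant & Proposition~\ref{prop:two}\\
Known clock, tame light link, any heterogeneity & 2 & Link and heterogeneity & Theorem~\ref{thm:clock}\\
Proportional hazards, any frailty & 2 & Cumulative baseline, up to scale and a relative error of $4.4\times10^{-6}$ & Proposition~\ref{prop:ph}\\
Known clock, smooth densities & any $n$ & Not the link & Proposition~\ref{prop:never}\\
\bottomrule
\end{tabularx}
\end{table}

Suppose first that the agent has a single survival curve, and that each task's effective length differs from its rated length by an unobserved factor. This is the case $g(t)=\log t$. For a Weibull curve it is the model in which \citet{zhao} identifies the shape parameter from two runs. Two runs in fact identify the whole curve.

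\begin{theorem}[Known clock]\label{thm:clock}
Let $g(t)=\tilde g(t)=\log t$, and allow $W$ and $\tilde W$ to have arbitrary laws on $\R$. Let $Y$ and $\tilde Y$ be tame and light at the same end, with $\E e^{\eps|Y|}+\E e^{\eps|\tilde Y|}<\infty$ for some $\eps>0$. If $m_1$ and $m_2$ agree, then $\tilde Y\eqd Y+d$ and $\tilde W\eqd W-d$ for some $d$.
\end{theorem}

\begin{proof}
Let $\psi_r$ be the characteristic function of the minimum of $r$ independent copies of $Y$, and $\psi_W$ that of $W$. The hypothesis is $\psi_r\psi_W=\tilde\psi_r\psi_{\tilde W}$ for $r=1,2$. Hence $\psi_2\tilde\psi_1=\tilde\psi_2\psi_1$ near zero. These four functions are analytic in a strip, so the identity holds on $\R$.

Form two new models with clock $\log t$. The first has link $Y$ and heterogeneity distributed as $\tilde Y$; the second has link $\tilde Y$ and heterogeneity distributed as $Y$. They have the same $m_1$ trivially, and the same $m_2$ by the identity. For this pair $c=a^{-1}$. Either both maps are affine, or their derivatives are monotone in opposite directions in the proof of Lemma~\ref{lem:shape}. In both cases $D_x$ is monotone on $K_x$, so $q_x$ can be taken of degree at most one. Proposition~\ref{prop:rigid} then uses only $m_1$ and $m_2$. It shows that $a$ and $a^{-1}$ are affine with the same slope, which must be one. So $\tilde Y\eqd Y+d$. Since $\psi_1$ has only isolated zeros, $\tilde W\eqd W-d$.
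\end{proof}

Tameness cannot be dropped here. With $\omega=2\pi/\ln2$, both $\exp(-e^y)$ and $\exp(-e^{y+0.1\sin\omega y})$ are light survival functions satisfying $F(y)^2=F(y+\ln2)$. Using either as the link and the other as the heterogeneity gives the same $m_1$ and $m_2$.

Suppose next that proportional hazards is known to hold. \citet{zhao} shows that two runs identify the baseline when $\E Z<\infty$, gives a counterexample with infinite mean, and observes that the ambiguity in that example is numerically tiny. It is tiny in every example.

\begin{proposition}[A universal bound under proportional hazards]\label{prop:ph}
Let $Z,\tilde Z\ge0$ be arbitrary and not almost surely zero. Let $H$ and $\tilde H$ be continuous and strictly increasing from $0$ to $\infty$. If $\E e^{-rZH(t)}=\E e^{-r\tilde Z\tilde H(t)}$ for $r=1,2$ and all $t$, then
\[
\sup_t\log\frac{\tilde H(t)}{H(t)}-\inf_t\log\frac{\tilde H(t)}{H(t)}\le8\sum_{j\ge1}\Bigl|\Gamma\Bigl(\frac{2\pi\mathrm ij}{\ln2}\Bigr)\Bigr|<4.37\times10^{-6}.
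\]
For some such pair the left side exceeds $4.36\times10^{-6}$.
\end{proposition}

With an unknown link, by contrast, additional runs cannot take the place of regularity conditions.

\begin{proposition}[No finite number of runs suffices in general]\label{prop:never}
For every $n$ there are two inequivalent models with the same $m_1,\dots,m_n$. Both have clock $\log t$ and smooth positive densities on $\R$, and the characteristic functions of $W$ and $\tilde W$ have no zeros.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:proofs}.

\section{An application: transaction prices in ascending auctions}\label{sec:auction}

Let the value $X_j$ of bidder $j$ satisfy $g(X_j)=Y_j+W$. Here $W$ is an unobserved characteristic of the object, the $Y_j$ are independent copies of $Y$, and the number of bidders is observed and independent of both. The price is the second-highest value. Additive and multiplicative heterogeneity correspond to $g(t)=t$ and $g(t)=\log t$, and an analysis of the separable model \citep{hqt} must fix such a scale in advance. Prices alone can determine it.

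\begin{corollary}[Three numbers of bidders]\label{cor:auction}
Let the model be tame, with $Y$ and $W$ light at the same end, for instance both bounded below. The distributions of the price at any three distinct numbers of bidders $n\ge2$ identify the model, up to equivalence, among all tame models.
\end{corollary}

\begin{proof}
The second-highest of $n$ draws of $Y$ is mapped by $F$ to a variable with density $n(n-1)u(1-u)^{n-2}$. So \eqref{eq:orth} holds for $q$ in the span of three polynomials $u(1-u)^{n-2}$, or $(1-u)u^{n-2}$ after reflection. Given $k\le2$ points of $(0,1)$, some non-zero combination of $k+1$ of these polynomials vanishes at them. By Descartes' rule of signs, those zeros are simple and there are no others in $(0,1)$. This supplies $q_x$. Sections~\ref{sec:crossings} and~\ref{sec:light} use only its sign pattern and a bound on its degree.
\end{proof}

\section{Discussion and limitations}\label{sec:discussion}

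\paragraph{For evaluation designers.} Under proportional hazards, a third run adds almost nothing to the identification of the cumulative baseline (Proposition~\ref{prop:ph}). Its value is that it reveals the link, including whether hazards are proportional at all. The theorems do not depend on what $t$ measures. They therefore apply also when all tasks have the same length and the three runs of a task are scored at one common, randomly placed checkpoint, provided that progress is continuous and the checkpoints cover the whole curve. That design needs neither the prefix assumption nor proportional hazards.

\paragraph{Limitations.}
(i) These are identification results. They use the curves over their whole range, including one extreme, and give no rate of estimation.
(ii) Heterogeneity is scalar and additive on an unknown scale. For end-of-task data it must be independent of length, and a within-task reading needs the prefix assumption, which \citet{zhao} shows can fail without trace in such data.
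(iii) The three-run theorems do not cover discrete heterogeneity, or heterogeneity with no light tail. The latter includes the non-exponential Mittag-Leffler frailties in \citet{zhao}. Theorem~\ref{thm:clock} and Proposition~\ref{prop:ph} cover both.
(iv) The models in Proposition~\ref{prop:never} violate tameness and the tail conditions together. We do not know whether either hypothesis alone can be removed from Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small
\bibitem[Abbring and Ridder(2015)]{abbring} J.~H. Abbring and G.~Ridder. Regular variation and the identification of generalized accelerated failure-time models. \emph{Econometric Theory}, 31, 2015.
\bibitem[Cho et~al.(2024)]{cho} J.~Cho, Y.~Luo and R.~Xiao. Deconvolution from two order statistics. arXiv:2403.17777, 2024.
\bibitem[Douglas(2001)]{douglas} J.~A. Douglas. Asymptotic identifiability of nonparametric item response models. \emph{Psychometrika}, 66:531--540, 2001.
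\bibitem[Elbers and Ridder(1982)]{elbers} C.~Elbers and G.~Ridder. True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 49:403--409, 1982.
\bibitem[Engel and Leuenberger(2003)]{engel} H.-A. Engel and C.~Leuenberger. Benford's law for exponential random variables. \emph{Statistics \& Probability Letters}, 63:361--365, 2003.
\bibitem[Evdokimov(2011)]{evdokimov} K.~Evdokimov. Nonparametric identification of a nonlinear panel model with application to duration analysis with multiple spells. Working paper, 2011.
\bibitem[Hern\'andez et~al.(2020)]{hqt} C.~Hern\'andez, D.~Quint and C.~Turansick. Estimation in English auctions with unobserved heterogeneity. \emph{RAND Journal of Economics}, 51:868--904, 2020.
\bibitem[Honor\'e(1993)]{honore} B.~E. Honor\'e. Identification results for duration models with multiple spells. \emph{Review of Economic Studies}, 60:241--246, 1993.
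\bibitem[Hu and Schennach(2008)]{hu} Y.~Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216, 2008.
\bibitem[Jaworski(2009)]{jaworski} P.~Jaworski. On copulas and their diagonals. \emph{Information Sciences}, 179:2863--2871, 2009.
\bibitem[Karlin and Studden(1966)]{karlin} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem[Kotlarski(1967)]{kotlarski} I.~Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics}, 20:69--76, 1967.
\bibitem[Kwa et~al.(2025)]{kwa} T.~Kwa et~al. Measuring AI ability to complete long tasks. arXiv:2503.14499, 2025.
\bibitem[Liu(2026)]{liu} X.~Liu. What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276, 2026.
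\bibitem[Nguyen and Fithian(2026)]{nguyen} D.~T. Nguyen and W.~Fithian. On the estimation and validity of AI time horizons: a statistical look at the METR plot. arXiv:2610.12466, 2026.
\bibitem[Ord(2025)]{ord} T.~Ord. Is there a half-life for the success rates of AI agents? arXiv:2505.05115, 2025.
\bibitem[Ridder(1990)]{ridder} G.~Ridder. The non-parametric identification of generalized accelerated failure-time models. \emph{Review of Economic Studies}, 57:167--181, 1990.
\bibitem[Speissegger(1999)]{speissegger} P.~Speissegger. The Pfaffian closure of an o-minimal structure. \emph{Journal f\"ur die reine und angewandte Mathematik}, 508:189--211, 1999.
\bibitem[van den Dries(1998)]{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[van Zwet(1964)]{vanzwet} W.~R. van Zwet. \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam, 1964.
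\bibitem[Zhao(2026)]{zhao} R.~Zhao. Within-task hazards of AI agents: what time-horizon curves, repeated runs and step-level outcomes can identify. arXiv:2611.32415, 2026.
\end{thebibliography}

\appendix
\section{Remaining proofs}\label{app:proofs}

\paragraph{Proof of Proposition~\ref{prop:two}.}
In the first model a task has survival curve $e^{-Zt}$, where $Z=1/(2N^2)$ and $N$ is standard normal. Thus $F(y)=\exp(-e^y)$ and $W=\log(2N^2)$, both tame and light at the upper end. Here $m_1(t)=e^{-\sqrt t}$ and $m_2=\delta(m_1)$, with $\delta(m)=m^\theta$ and $\theta=\sqrt2$.

For $m\in(0,1)$, let $u(m)$ be the larger root of
\begin{equation}\label{eq:tangent}
u^2=\delta(m)+\delta'(m)(u-m).
\end{equation}
The right side exceeds $u^2$ at $u=m$. By strict convexity of $\delta$, it is less than $u^2$ at $u=1$. So $m<u(m)<1$. Differentiating gives $(2u-\delta')u'=\delta''\,(u-m)$, and $2u>\delta'$ at the larger root, so $u'>0$. The quadratic formula gives $u(m)\sim\theta m^{\theta-1}$ as $m\downarrow0$.

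Put $X(m)=-\int_0^mdz/\{u(z)-z\}$. The integral converges at $0$ because $\theta-1<1$, and diverges at $1$ because $u(z)-z<1-z$. So $X$ is a decreasing bijection from $(0,1)$ to $(-\infty,0)$. Let $M$ be its inverse. The second model has $\tilde F=u\circ M$ on $(-\infty,0)$, $-\tilde W$ standard exponential, and $\tilde g(t)=X(e^{-\sqrt t})$. Both variables are bounded above, and they are tame by (T1).

As a function of $x=\tilde g(t)$, the $r$th moment curve of this model is $e^x\int_x^0\tilde F(y)^re^{-y}\,dy$. This is the unique solution of $f-f'=\tilde F^r$ with $f(0-)=0$. Since $M'=M-\tilde F$, the solution for $r=1$ is $M$. By \eqref{eq:tangent}, the solution for $r=2$ is $\delta(M)$. So $m_1$ and $m_2$ agree. A task with ease $w<0$ has survival probability zero as soon as $\tilde g(t)\ge w$, which happens at a finite $t$. \qed

\paragraph{Proof of Theorem~\ref{thm:edge}.}
After reflection and translation, all four variables have lower endpoint $0$. Let $A=1-F$ and $B=1-G$. Rescale each model so that $A'(0)=\tilde A'(0)=1$, and put $\lambda=B'(0)$. The functions $n_r(x)=\E A(x-W)^r$ satisfy $n_r=\tilde n_r\circ b$ on $I+J=(0,x^*)$ for $r=1,2,3$, where $b=\tilde g\circ g^{-1}$.

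The derivative $n_r'=(A^r)'*B'$ is positive on $(0,x^*)$. It is locally Lipschitz, being the convolution of a locally bounded function with one of locally bounded variation. The same holds in the second model, so $b$ is $C^1$. Near zero $n_r''=\lambda(A^r)'+(A^r)'*B''$, and hence
\[
n_r''=\lambda rx^{r-1}\{1+O(x)\},\qquad n_r'=\lambda x^r\{1+O(x)\},\qquad n_r=\frac{\lambda x^{r+1}}{r+1}\{1+O(x)\}.
\]
Comparing $n_2/n_1$ in the two models gives $b(x)=x+O(x^2)$. Comparing $n_1$ then gives $\tilde\lambda=\lambda$, and comparing $n_1'$ gives $b'=1+O(x)$. So the differences
\[
\alpha=A-\tilde A,\qquad \gamma=(B-\tilde B)/\lambda,\qquad \beta(x)=b(x)-x
\]
satisfy $|\alpha|+|\gamma|+x|\beta'|=O(x^2)$.

We compute $n_r'-\tilde n_r'$ in two ways. It equals $(A^r-\tilde A^r)'*B'+\lambda\gamma'*(\tilde A^r)'$, and it equals $b'\,\tilde n_r'(b)-\tilde n_r'$. Integrating the two convolutions by parts gives, for small $x$,
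\begin{equation}\label{eq:volterra}
\lambda(A^r-\tilde A^r)+(A^r-\tilde A^r)*B''+\lambda\mathbf 1_{\{r=1\}}\gamma+\lambda\gamma*(\tilde A^r)''
=\beta'\,\tilde n_r'(b)+\tilde n_r'(b)-\tilde n_r'.
\end{equation}

\emph{Step 1: the models agree near the edge.} Let $N=\sup_{0<x\le\eps}(|\alpha|+|\gamma|+x|\beta'|)/x^2$, which is finite. Implied constants below do not depend on small $\eps$. Put $\gamma_1(x)=\int_0^x\gamma$ and $\gamma_2(x)=\int_0^x\gamma_1$. For $r=1,2,3$, the function $(\tilde A^r)''(x)$ is almost everywhere $O(1)$, $2+O(x)$ and $6x+O(x^2)$ respectively. Dividing \eqref{eq:volterra} by $\lambda rx^{r-1}$ gives, on $(0,\eps]$,
\begin{align*}
\alpha-\beta+\gamma&=x\beta'+O(Nx^3),\\
\alpha-\beta+\gamma_1/x&=x\beta'/2+O(Nx^3),\\
\alpha-\beta+2\gamma_2/x^2&=x\beta'/3+O(Nx^3).
\end{align*}
The combination with weights $(1,-4,3)$ eliminates $\alpha$ and $\beta$. With $\chi=\gamma_2/x^2$, it reads
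\[
x^2\chi''=\gamma-4\gamma_1/x+6\gamma_2/x^2=O(Nx^3).
\]
Since $\gamma=O(x^2)$, we have $\chi(0+)=\chi'(0+)=0$. So $\chi'=O(Nx^2)$, $\chi=O(Nx^3)$, and $\gamma=(x^2\chi)''=O(Nx^3)$. Subtracting the second equation from the first gives $x\beta'=O(Nx^3)$. Then $\beta$ and $\alpha$ are also $O(Nx^3)$. Therefore $N\le C\eps N$, and $N=0$ for small $\eps$.

\emph{Step 2: agreement propagates.} Let $x_0>0$ be the supremum of the $x\le x^*$ such that $\alpha$, $\beta$ and $\gamma$ vanish on $(0,x)$, and suppose $x_0<x^*$. For $x\in[x_0,x_0+\eps]$, the two convolutions involve $B'$ and $(\tilde A^r)'$ only on $[0,\eps]$, where they are Lipschitz. So \eqref{eq:volterra} still holds. With $N=\sup_{[x_0,x_0+\eps]}(|\alpha|+|\gamma|+|\beta'|)$ we have $|\beta|\le\eps N$, and \eqref{eq:volterra} becomes
\[
\lambda rA(x_0)^{r-1}\alpha+\lambda\mathbf 1_{\{r=1\}}\gamma-n_r'(x_0)\beta'=O(\eps N),\qquad r=1,2,3.
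\]
The determinant of this system in $(\alpha,\gamma,\beta')$ is a non-zero multiple of
\[
3A(x_0)n_2'(x_0)-2n_3'(x_0)=6\int_0^{x_0}\{A(x_0)-A(y)\}A(y)A'(y)B'(x_0-y)\,dy.
\]
The integrand is non-negative, and positive on the non-empty interval $I\cap(x_0-J)$. So the system is invertible, $N\le C\eps N$, and $N=0$ for small $\eps$. This contradicts the choice of $x_0$. Hence $\alpha$, $\beta$ and $\gamma$ vanish on $(0,x^*)$, which contains $I$ and $J$. \qed

\paragraph{Proof of Proposition~\ref{prop:ph}.}
Put $d=\ln2$ and $\omega=2\pi/d$. Let $L$ and $\tilde L$ be the Laplace transforms of $Z$ and $\tilde Z$, and let $K=\tilde H\circ H^{-1}$. The hypothesis gives $\tilde L(K(2z))=L(2z)=\tilde L(2K(z))$, so $K(2z)=2K(z)$. Thus $k(x)=\log K(e^x)$ is increasing and satisfies $k(x+d)=k(x)+d$.

Let $T$ have survival function $m_1$, conditioned to be finite. Then $X=\log H(T)$ is distributed as $\log E-\log Z$ given $Z>0$, where $E$ is an independent standard exponential variable. Hence
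\[
|\E e^{\mathrm ij\omega X}|\le|\Gamma(1+\mathrm ij\omega)|=|j\omega|\,|\Gamma(\mathrm ij\omega)|\qquad(j\ne0).
\]
Integrating the Fourier series of the density of $X$ modulo $d$ gives, for $x<x'<x+d$,
\[
\bigl|\,d\Pr\{X\in(x,x']+d\mathbb Z\}-(x'-x)\bigr|\le4\sum_{j\ge1}|\Gamma(\mathrm ij\omega)|.
\]
The same bound holds for $k(X)=\log\tilde H(T)$ and the interval $(k(x),k(x')]$. The two events coincide, so $|k(x')-k(x)-(x'-x)|\le8\sum_{j\ge1}|\Gamma(\mathrm ij\omega)|$. This is the stated inequality. From $|\Gamma(\mathrm iy)|^2=\pi/(y\sinh\pi y)$ we get $8|\Gamma(\mathrm i\omega)|=4.3617\ldots\times10^{-6}$, and the other terms total less than $10^{-11}$.

For the lower bound we use the Bernstein function $\varphi(z)=\sum_{n\in\mathbb Z}2^{-n\nu}(1-e^{-2^nz})$, $0<\nu<1$, from the example of \citet{zhao}. Take
\[
L(z)=e^{-\varphi(z)},\qquad \tilde L(z)=\exp\{-2^{-\nu/2}\varphi(\sqrt2\,z)\},\qquad H(t)=t,\qquad \tilde H=\tilde L^{-1}\circ L.
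\]
Since $\varphi(2z)=2^\nu\varphi(z)$, both pairs have $m_1=L$ and $m_2=L^{2^\nu}$. The periodic function $e^{-\nu x}\varphi(e^x)$ has Fourier coefficients $-\Gamma(-\nu-\mathrm ij\omega)/d$. As $\nu\Gamma(-\nu)\to-1$, we can write $\nu^{-1}\log\varphi(e^x)=C_\nu+x+\rho_\nu(x)$, where
\[
\rho_\nu(x)\to\rho_0(x)=-\sum_{j\ne0}\Gamma(-\mathrm ij\omega)e^{\mathrm ij\omega x}\qquad\text{uniformly as }\nu\downarrow0.
\]
The definition of $\tilde H$ gives $k(x)-x=\rho_\nu(x)-\rho_\nu(k(x)+d/2)$. Now $|\rho_0|<1.1\times10^{-6}$ and $|\rho_0'|<10^{-5}$, and a shift by $d/2$ reverses the sign of the first harmonic. For small $\nu$, therefore, $k(x)-x$ is uniformly within $10^{-10}$ of a sinusoid of amplitude $4|\Gamma(\mathrm i\omega)|$. Its oscillation exceeds $4.36\times10^{-6}$. \qed

\paragraph{Proof of Proposition~\ref{prop:never}.}
The \emph{spectrum} of a bounded function is the support of its distributional Fourier transform. Let $f$ be the convolution of the densities $(1-\cos y)/(\pi y^2)$ and $e^{-|y|}/2$. It is smooth and positive, satisfies $|f'|\le f$, and has spectrum in $[-1,1]$. The function $F_0(y)=\int_y^\infty f$ also has spectrum in $[-1,1]$. Take $\omega=2n+3$ and $0<\eps<1/(1+\omega)$. Then
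\[
F_\pm(y)=F_0(y)\pm\eps f(y)\cos\omega y
\]
are survival functions with smooth positive densities.

For $r\le n$, write $F_\pm^r=U_r\pm V_r$, collecting the even and the odd powers of $\eps$. A product of $r$ bounded functions with spectra in $[-1,1]$ has spectrum in $[-r,r]$. So the spectrum of $U_r$ lies within distance $n$ of the points $l\omega$ with $l$ even and $|l|\le n$. The same holds for $V_r$ with $l$ odd.

The intervals $[l\omega-n-1,l\omega+n+1]$, $|l|\le n$, are disjoint. Choose a smooth, odd, compactly supported real function $\vartheta$ with $e^{\mathrm i\vartheta}=(-1)^l$ on the $l$th interval. Let $\ell_+$ be the Cauchy density with Fourier transform $e^{-\sigma|\xi|}$, $\sigma\ge1$, and let $\ell_-$ be the real function with Fourier transform $e^{\mathrm i\vartheta(\xi)-\sigma|\xi|}$. The transform of $\ell_--\ell_+$ is smooth and supported in a fixed compact subset of $\{|\xi|\ge1\}$. Two integrations by parts give
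\[
|\ell_-(w)-\ell_+(w)|\le\frac{C\sigma^2e^{-\sigma}}{1+w^2},\qquad\text{whereas}\qquad \ell_+(w)\ge\frac1{\pi\sigma(1+w^2)}.
\]
For large $\sigma$, then, $\ell_-$ is a smooth positive probability density, and its transform has no zeros.

The transform of $\ell_--\ell_+$ vanishes on a neighbourhood of the spectrum of $U_r$, and that of $\ell_-+\ell_+$ vanishes on a neighbourhood of the spectrum of $V_r$. Hence, for $r\le n$,
\[
F_-^r*\ell_-=U_r*\ell_--V_r*\ell_-=U_r*\ell_++V_r*\ell_+=F_+^r*\ell_+.
\]
So the models with links $F_\pm$, heterogeneity densities $\ell_\pm$ and clock $\log t$ have the same $m_1,\dots,m_n$. If they were equivalent, the common clock would force $\kappa=1$, and $F_-$ would be a translate of $F_+$. Their characteristic functions agree near zero, so the translation would be trivial. But $F_+\ne F_-$. \qed

\end{document}
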